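# Optimal quantization of high dimensional cubes: two levels and $n/\log n$ factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta^*(n,d)$ be the smallest mean squared error with which $n$ points can quantize $[-1,1]^d$. We let $n\to\infty$ with $d\ge\exp\sqrt{\ln n}$ and determine $\theta^*(n,d)$ to within $o(K^{-1}\ln^2 n)$, where $K\sim\min\{d,\ 4.08\ldots\, n/\ln n\}$. This accuracy identifies the optimal designs. Up to a vanishing relative mean square error, each of them takes two levels $\pm\delta$ on $(1+o(1))K$ coordinates and is zero on the others. The minimum is attained, to the same accuracy, by random two-level designs for smaller $d$ and by explicit designs built from elliptic quadrics for larger $d$. For fixed $n$ and $d\to\infty$, we also express the optimal radius of weak covering through $\theta^*$.

## 1 Introduction

### 1.1 Main notation

- $\mathbb Z_n=\{Z_1,\dots,Z_n\}\subset\mathbb R^d$: a design. Its points are also called rows, and its coordinates factors or columns.
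- $\theta(\mathbb Z_n)$: the mean squared distance from a uniform point of $[-1,1]^d$ to $\mathbb Z_n$. A design is *optimal* if it attains $\theta^*(n,d)=\min\theta(\mathbb Z_n)$.
- $g,g_1,g_2,\dots$: independent standard normal variables.
- $\beta=\mathbb E\max_{i\le n}g_i$ and $b=\beta^2=2\ln n-\ln\ln n+O(1)$.
- $\varphi(y)=(e^y-1-y)/y^2=\int_0^1(1-t)e^{ty}dt$.
- $x_*=8.164\ldots$: the positive root of $x^2-10x+15=5(x+3)e^{-x}$.
- $K=\min\{d,\ x_*n/b\}$.
- $c,C$: positive constants; $\varepsilon$: a *negligible* quantity, that is, one of size $O(e^{-c\sqrt b})$. All three may change at each occurrence, and none of the bounds depends on $d$.
- Two random vectors are *close* if they can be coupled to differ by at most $\varepsilon$ with probability $1-\varepsilon$.

Except in Section 4, $n$ is assumed large.

### 1.2 Main problem of interest

Noonan and Zhigljavsky [1] computed $\theta$ for the half fraction of the vertices of $[-\delta,\delta]^d$. Their numerical studies [1–3] show that two-level designs with a well-chosen $\delta$ outperform uniformly spread designs when $d$ is large. Pronzato and Zhigljavsky [4] reach the same conclusion for moderate $n$, by optimizing a spherically symmetric approximation to the error of random designs. We ask whether the designs that are optimal among *all* $n$-point sets have this form.

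Zador's theorem [5] concerns fixed $d$ and does not apply here. Shannon's bound gives $\theta^*\ge(d-2\ln n)/3$, and in our range many different designs come within $O(\ln\ln n)$ of it. For the Gaussian measure, Mulgund [6] proved that the regular simplex is extremal among configurations of equal norms. For the sphere, Hoehner and Kur [7] used Šidák's inequality to prove that random antipodal partial coverings are asymptotically optimal when $\ln n=o(\sqrt d)$. Both of these settings are rotation invariant. To see the levels and factors of a design in the cube, one needs $\theta^*$ to an accuracy that can be as fine as $n^{-1}\ln^3n$. We know of no earlier result of this accuracy.

### 1.3 Renormalised version of the problem

Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, let $z_i=\sqrt3Z_i$, and put $Y_z=\langle X,z\rangle-(\|z\|^2+b)/2$. Then
$$\theta(\mathbb Z_n)=\tfrac13(d-b-2\Delta),\qquad \Delta=\mathbb E\max_iY_{z_i}.\tag{1}$$
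We compare the $Y_{z_i}$ with $n$ independent copies of $\xi=\beta g-b$, whose maximum has mean zero. Let $M_0$ be the maximum of $n-1$ such copies, and let $F$ be its c.d.f.

### 1.4 The designs of main interest

Both designs are scaled so that $\|z_i\|=\beta$.

**Design $\mathbb B_n$:** *the entries $z_{im}$ are independent and equal $\pm\beta/\sqrt d$ with equal probabilities.*

For an odd prime $q$, let $O\subset\mathbb F_q^4$ consist of representatives of the $q^2+1$ points of an elliptic quadric in $PG(3,q)$. Exactly $q^2+1$ planes meet the quadric in one point, and the other planes meet it in $q+1$ points [8]. Let $p$ be the least prime with $p\ge n/q^4$.

**Design $\mathbb O_{n,q}$:** *the entry in row $(v,a)\in\mathbb F_q^4\times\mathbb F_p$ and column $(s,u,u')\in O\times\mathbb F_q\times\mathbb F_p$ is proportional to the product of Legendre symbols $\left(\frac{v\cdot s+u}{q}\right)\left(\frac{a+u'}{p}\right)$. Rows with the same $a$ form a block. We keep $n$ rows, with at most one block incomplete, and append zero columns to reach dimension $d$.*

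For $q=2$, the analogous array $(-1)^{v\cdot s}$ is the half fraction of [1] in dimension five.

### 1.5 Structure of the rest of the paper and the main results

All results of Sections 2.2–3 assume
$$n\to\infty,\qquad d\ge\exp\sqrt{\ln n}.\tag{2}$$
This includes every polynomial growth of $n$ with $d$. It excludes exponential sizes such as $n=2^{d-1}$.

The main results are Theorem 2, which gives $\theta^*(n,d)$, and Theorem 3, which describes the optimal designs. Theorem 1 evaluates the two designs above, and Section 4 treats weak covering. The technical proofs are in Appendices A–C.

Theorem 2 reduces quantization to an energy problem, which is solved by a cubic linear programming bound of the kind used by Cohn and Kumar [9]. The blocks of $\mathbb O_{n,q}$ were suggested by the configurations of Cameron, Goethals and Seidel [10], for which such bounds are sharp.

## 2 Quantization

### 2.1 The error of a regular design

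Put $\ell(z)=\sum_mz_m^4$. The *Gaussian model* of a design is $G_i=\beta\langle G,z_i/\|z_i\|\rangle-b$, where $G$ is standard normal in $\mathbb R^d$.

**Definition 1.** A design, understood as a member of a sequence with $n\to\infty$, is *regular* if

- (R1) $\ell(z_i)+(\|z_i\|-\beta)^2\le\varepsilon$ for all $i$;
- (R2) $n^{-1}\sum_i\langle z_i,a\rangle^2\le\varepsilon$ for all unit vectors $a$;
- (R3) $\|z_i-z_j\|^2\ge c\sqrt b$ for $i\ne j$;
- (R4) $\max_iG_i$ is close to $M_0$.

Let $\bar z$ be the mean row. The following quantities are computed *after subtracting $\bar z$ from every row*:
$$y_{ij}=\langle z_i,z_j\rangle,\qquad v_m=\frac1n\sum_iz_{im}^2,\qquad S=\sum_mv_m^2,\qquad U=\frac1n\sum_i\ell(z_i),$$
$$V=\frac1{n^2}\sum_{i,j}y_{ij}^2,\qquad H=\frac1{n^2}\sum_{i\ne j}\chi(y_{ij}),\qquad \chi(y)=\min\{y^2\varphi(y),\,b^4\}.$$
We have $U\ge S$, with equality when each column has constant modulus. Since $V$ is the squared Frobenius norm of the covariance matrix of the columns, we also have $V\ge S$, with equality when the columns are orthogonal.

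**Proposition 1.** *For a regular design,*
$$2\Delta\le\tfrac3{10}S-\tfrac1{10}U-H+O\big(b^{-1/5}(U+V+H)\big).\tag{3}$$
*Equality holds if, in addition, the original rows have norm $\beta$, $\|\bar z\|^2=O(b/n)$ and $\max_{i\ne j}|y_{ij}|=O(1)$.*

The proof is in Appendix B. The first two terms come from the negative fourth cumulant of the uniform law and favour few factors. The term $H$ penalises correlated rows and favours many factors.

### 2.2 The error of $\mathbb B_n$ and $\mathbb O_{n,q}$

**Theorem 1.** *Assume (2). If $d\le n/b^{6/5}$, then with probability at least $1/2$ the design $\mathbb B_n$ satisfies*
$$\theta=\frac13\Big[d-b+\frac{b^2}{K}\Big(\varphi\Big(-\frac{bK}n\Big)-\frac15+O(b^{-1/5})\Big)\Big].\tag{4}$$
*Otherwise (4) holds for $\mathbb O_{n,q}$, where $q$ is the least prime with $q\ge(1+1/b)n/K$.*

**Proof.** We first compute without centring.

For $\mathbb B_n$, we have $S=U=b^2/d\le V$, $\mathbb EV\le b^2/d+b^2/n$ and $\mathbb E\|\bar z\|^2=b/n$. By Markov's and Hoeffding's inequalities, with probability at least $1/2$,
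$$V-S\le10b^2/n,\qquad\|\bar z\|^2\le10b/n,\qquad|y_{ij}|\le b^2/\sqrt d\quad(i\ne j).$$
Then $H=(b^2/d)(\frac12+O(1/b))$, while $\varphi(-bd/n)=\frac12+O(b^{-1/5})$.

For $\mathbb O_{n,q}$, the prime gaps near $u$ are $O(u^{0.525})$ [11]. Hence the number of columns, $pq(q^2+1)$, is at most $K$ and equals $K(1+O(b^{-1/5}))$. Also $S$ and $U$ equal $(b^2/K)(1+O(b^{-1/5}))$. Complete blocks sum to zero, so $\|\bar z\|\le q^4\beta/n$.

The sum $\sum_u\left(\frac{t+u}q\right)\left(\frac{t'+u}q\right)$ equals $q-1$ if $t=t'$ and $-1$ otherwise. So a row of a complete block has inner product
$$-b\,\frac{q^2-q+1}{(q^2+1)(q-1)}=-\frac bq\big(1+O(q^{-3})\big)$$
with $(q^2+1)(q-1)$ rows of its block. It has inner product $b/(q^2+1)$ with the other rows of the block, and $O(b/p)$ with all remaining rows. Therefore $V=O(b^2/K)$ and $H=(b^2q/n)\varphi(-b/q)(1+O(1/q))$.

In both cases (R1) and (R3) are clear, and (R2) holds with the bound $\sqrt V$. Condition (R4) follows by interpolating to independent variables in (A.4) below. Centring changes $U^{1/4}$ and $S^{1/4}$ by at most $\|\bar z\|\le\sqrt V$, and changes the $y_{ij}$ by $O(V^{3/4})$ in quadratic mean. These changes are relatively negligible. Now apply the equality in (3), together with (1). ∎

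### 2.3 The minimal error

**Proposition 2.** *Under (2), optimal designs are regular.*

The proof, which uses Theorem 1, is in Appendix C.

**Theorem 2.** *Under (2), $\theta^*(n,d)$ is given by (4), uniformly in $d$.*

**Proof.** Take an optimal design, and put $x=b^3/(nV)$ and $x_0=bK/n$. Since $V\ge S\ge(1-\varepsilon)b^2/d$, we have $x\le(1+\varepsilon)bd/n$.

The function $\varphi$ is convex, and $0\le x\varphi'(-x)\le1/2$. Hence
$$r(y)=\chi(y)-y^2\big[\varphi(-x)+\varphi'(-x)(y+x)\big]\ge0\qquad(|y|\le2b).$$
Write $\mathrm{Av}$ for $n^{-2}\sum_{i\ne j}$, and put
$$R=\mathrm{Av}\,r(y_{ij})\ge0,\qquad \Theta=n^{-2}\sum_{i,j}y_{ij}^3=\Big\|\frac1n\sum_iz_i^{\otimes3}\Big\|^2\ge0 .$$
The diagonal contributes $(1+O(\varepsilon))b^3/n=(1+O(\varepsilon))xV$ to $\Theta$. Therefore
$$H=\varphi(-x)V+\varphi'(-x)\Theta+R+O(b^2/n).$$
With $\Gamma(x)=(\frac15-\varphi(-x))/x$, inequality (3) becomes
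$$2\Delta\le\frac{b^3}n\Gamma(x)-\frac{V-S}5-\frac{U-S}{20}-\frac{\varphi'(-x)\Theta+R}2+O\Big(b^{-1/5}V+\frac{b^2}n\Big).\tag{5}$$

The function $x^4\Gamma'(x)=(x+3)e^{-x}-3+2x-x^2/5$ behaves like $0.3x^2$ at zero. Its second derivative $(x+1)e^{-x}-2/5$ changes sign once. So it has a single positive root $x_*$, and this root is simple. Thus $\Gamma$ decreases after $x_*$, and $x^2\Gamma'(x)\ge c(x_*-x)$ on $(0,x_*]$.

Put $\lambda=x_0/x=VK/b^2$. By the last paragraph, for all admissible $x$,
$$x_0\big(\Gamma(x_0)-\Gamma(x)\big)\ge c\min\{|\lambda-1|,(\lambda-1)^2\}-\varepsilon .$$
Theorem 1 gives $2\Delta\ge(b^3/n)\Gamma(x_0)-Cb^{-1/5}b^2/K$. Comparison with (5) shows that $\lambda\to1$, and then proves (4). It also gives
$$V=(1+o(1))b^2/K,\qquad V-S,\ \ U-S,\ \ \Theta,\ \ R=O(b^{-1/5}V).\tag{6}$$
∎

**Corollary 1.** *Under (2),*
$$3\theta^*(n,d)=\begin{cases}d-b+\big(\frac3{10}+o(1)\big)\,b^2/d,& d=o(n/\ln n),\\[2pt] d-b-\big(\Gamma(x_*)+o(1)\big)\,b^3/n,& d\ge x_*n/b,\end{cases}$$
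*where $\Gamma(x_*)=0.0113\ldots$*

**Remarks.**

1. For a Gaussian vector with the covariance of the cube, the best regular simplex has error $(d-b-b/(n-1))/3$. For large $n$ the cube admits a smaller error, by an amount of order $n^{-1}\ln^3n$.
2. The remainder $b^{-1/5}$ decreases very slowly, and we make no claim about moderate $n$.

## 3 Structure of the optimal designs

**Theorem 3.** *Assume (2), let $\mathbb Z_n$ be optimal, and put $\delta=\sqrt{b/(3K)}$. There are a set $A$ of $(1+o(1))K$ coordinates and points $Z_i^\circ$, with entries $\pm\delta$ on $A$ and $0$ elsewhere, such that*
$$\sum_i\|Z_i-Z_i^\circ\|^2=o\Big(\sum_i\|Z_i\|^2\Big).$$
*Moreover, the columns are asymptotically orthogonal, in the sense that $V-S=o(V)$.*

In particular, for large $n$ no rescaled Hadamard design with $n-1$ factors, and no fold-over Hadamard design with $n/2$ factors, is optimal.

**Proof.** The last claim is part of (6). Since $\|\bar z\|\le\varepsilon$, we may centre the design. We first show that
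$$\sum_mv_m|v_m-b/K|=o(V).\tag{7}$$
If $K=d$, then $\sum_m(v_m-b/d)^2=S-b^2/d+o(V)=o(V)$, and (7) follows from the Cauchy–Schwarz inequality.

Let $K<d$, so that $x\to x_*$. For a set $B$ of coordinates put $u_{ij}=\sum_{m\in B}z_{im}z_{jm}$. Expanding in tensors gives
$$\mathrm{Av}\,u^2\le V,\qquad 0\le n^{-2}\sum_{i,j}y_{ij}^2u_{ij}\le\Theta,\qquad\sum_{i,j}y_{ij}u_{ij}^2\ge0.\tag{8}$$
Since $r(y)\ge b^4/2$ for $y\ge5\ln b$, it follows that
$$\mathrm{Av}\,|y|u^2=2\,\mathrm{Av}\,y_+u^2-\mathrm{Av}\,yu^2=O(V\ln b).$$
Also $r(y)\ge cy^2\min\{|y+x|,(y+x)^2\}$. Applying Cauchy–Schwarz separately on $|y|\le20$ and on $|y|>20$, we get
$$|\mathrm{Av}\,(y^2+xy)u|\le C\sqrt{RV}+C\sqrt{R\cdot\mathrm{Av}\,|y|u^2}=o(V).$$
By (6), $\mathrm{Av}\,yu=\sum_{m\in B}v_m^2+o(V)$. The middle relation of (8) now reads
$$\frac{b^2}n\sum_{m\in B}v_m-x\sum_{m\in B}v_m^2=o(V).$$
Here $b^2/(nx)=(1+o(1))b/K$. Taking $B=\{m:v_m>b/K\}$ and then its complement proves (7).

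Let $A=\{m:|v_mK/b-1|\le\epsilon_n\}$, where $\epsilon_n\to0$ slowly enough. By (7), $\sum_{m\notin A}v_m=o(b)$, and so $|A|\sim K$. Finally,
$$\frac1n\sum_i\sum_{m\in A}\big(|z_{im}|-\sqrt{v_m}\big)^2\le\frac{2K}{b}\cdot\frac1n\sum_{i,m}(z_{im}^2-v_m)^2=\frac{2K}b(U-S)=o(b).\qquad∎$$

## 4 Weak covering

As in [1], let $r_{1-\gamma}(\mathbb Z_n)$ be the least radius at which the balls centred at $\mathbb Z_n$ cover a proportion $1-\gamma$ of the cube.

**Proposition 3.** *For fixed $n$ and $\gamma\in(0,1)$, as $d\to\infty$,*
$$\inf_{\mathbb Z_n}r_{1-\gamma}^2(\mathbb Z_n)=r^2_{1-\gamma}(\{0\})-d/3+\theta^*(n,d)+o(1).$$

**Proof.** Let $M=\max_i(\langle X,z_i\rangle-\|z_i\|^2/2)$. The point $X$ is covered when $\|X\|^2-2M\le3r^2$. Let $q_d$ be the $(1-\gamma)$-quantile of $\|X\|^2$, and let $p_d\asymp d^{-1/2}$ be the density there. Write $|X|$ for the vector $(|X_m|)_m$.

Given $|X|$, the mean of $\exp\{(\langle X,z\rangle-\|z\|^2/2)/6\}$ is at most $e^{-\|z\|^2/24}$. So points of large norm may be ignored in the limit. Suppose some point has norm at most a fixed $R_0$. Then the conditional law of $M$ has uniformly exponential tails.

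Let $A$ collect the $\lceil d^{1/4}\rceil$ coordinates of largest modulus of each point. By Hoeffding's inequality and the central limit theorem, outside an event of probability $o(1/d)$ the laws of $M$ given $|X|$ and given $|X_A|$ are at Lévy distance $o(1)$. Given $|X_A|$, the density of $\|X\|^2$ is $O(p_d)$ everywhere, and it is $(1+o(1))p_d$ within $d^{1/4}$ of $q_d$. Hence, for bounded $a$,
$$\mathbb P(\|X\|^2\le q_d+a+2M)=1-\gamma+p_d\big(a+2\mathbb EM+o(1)\big).$$
So $3r_{1-\gamma}^2=q_d-2\mathbb EM+o(1)$ uniformly over such designs.

If all norms exceed a large $R_0$, then $\mathbb E\max(M,-1)\le0$. The same argument, applied to $\max(M,-1)$, shows that such a design is asymptotically no better than $\{0\}$. ∎

## Appendix A: Auxiliary lemmas

Put $\kappa=ne^{-b/2}/\sqrt{2\pi b}\asymp1$. The density of $\sigma g-(\sigma^2+b)/2-\alpha$ is
$$f_{\sigma,\alpha}(u)=\frac{\kappa\beta}{n\sigma}\exp\Big\{-u-\alpha-\frac{(u+\alpha-(\sigma^2-b)/2)^2}{2\sigma^2}\Big\}.\tag{A.1}$$
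Write $f=f_{\beta,0}$. For $|u|\le b^{1/3}$ we have $-\ln F(u)=\kappa e^{-u}(1+O((1+u^2)/b))$. As $F$ is log-concave, $F(-u)\le C_re^{-ru}$ for every $r>0$, and
$$\int(\kappa e^{-u})^rF(u)\,du=(r-1)!+O(1/b),\qquad r=1,2,3.\tag{A.2}$$
We fix $L\in[2\ln b,4\ln b]$. Then $F(1-L)\le e^{-cb^2}$.

Let $\psi(y)=\mathbb E(y-M_0)_+$ and $J(\sigma,\alpha)=n\int\psi f_{\sigma,\alpha}$. By (A.1), $J(\beta+\nu,\alpha)\to e^{-\alpha-\nu^2/2}$ locally uniformly, with all derivatives. For $\alpha=0$ the convergence is uniform over $b/2\le(\beta+\nu)^2\le3b$. By the definition of $\beta$,
$$\partial_\sigma J(\beta,0)=n\,\mathbb E\big[(g_1-\beta)1\{g_1=\max_ig_i\}\big]=0 .$$

Let $\Xi(\lambda)=\ln\mathbb Ee^{\lambda X_1}$. The difference $\lambda^2/2-\Xi(\lambda)$ is positive for real $\lambda\ne0$ and is asymptotic to $\lambda^4/20$ at zero. Thus
$$\mathbb Ee^{Y_z}\le e^{-b/2}\le C\beta/n .\tag{A.3}$$
In particular, any $\varepsilon n$ rows stay below $-b^{1/4}$ with probability $1-\varepsilon$. The same holds in the Gaussian model.

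We use two standard facts. Marginals of log-concave functions are log-concave [12]. If independent variables have densities at most $B$, then a linear combination with a unit coefficient vector has density at most $\sqrt2B$ [13].

**Lemma 1.** *Let $Y\in\mathbb R^N$, $N\le3n$, be a sum of independent vectors, each either Gaussian or within $\varepsilon$ of its mean in the maximum norm. Suppose $\operatorname{Var}Y_i\le b^2$. Let $Y'$ be Gaussian, with means and covariances within $\varepsilon$ of those of $Y$. Then, for boundedly many index sets $B_r$, the vectors $(\max_{B_r}Y_i)_r$ and $(\max_{B_r}Y_i')_r$ are close.*

**Proof.** We follow [14]. Put $a=\varepsilon^{1/3}$. Replace each maximum by $a\ln\sum e^{w_i/a}$, and mollify a bounded Lipschitz test function at scale $a$. This costs $O(ab)$.

The resulting function $\Phi$ has $\sum|\partial_{ij}\Phi|\le C/a$. Its third derivatives have majorants $U_{ijk}(w)$ with $\sum U_{ijk}\le C/a^2$, and these change by bounded factors when $w$ moves by $O(a)$ in the maximum norm. Interpolate the centred vectors by $\sqrt tY+\sqrt{1-t}Y'$ and expand in each summand. The derivative of $\mathbb E\Phi$ is $O(\varepsilon/a+\varepsilon b^2/a^2)$. So the bounded Lipschitz distance is negligible, and Strassen's theorem gives the coupling. ∎

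The next lemma is a one-sided form of Šidák's argument [15].

**Lemma 2.** *Suppose that, given a $\sigma$-field $\mathcal F$, the vector $(Y_i)$ is Gaussian with variances $s_i$. Put $\Lambda=\sum_i\mathbb P(Y_i>u\mid\mathcal F)$. Then*
$$\mathbb P(\max_iY_i\le u)\ge\mathbb Ee^{-\Lambda}-2\Big(e^{-u}\sum_i\mathbb Ee^{Y_i-s_i/4}\Big)^{1/2}.$$

**Proof.** Work conditionally, and standardise the variables to have thresholds $a_i$ and correlations $\rho_{ij}$. Let $P$ be the probability that no threshold is exceeded, and let $P_i,P_{ij}$ be its derivatives in the thresholds. Along a path of correlation matrices (see [16]),
$$\dot P=\sum_{i<j}\dot\rho_{ij}P_{ij},\qquad0\le P_{ij}\le\text{the bivariate density at }(a_i,a_j).\tag{A.4}$$
Take the path $t\rho_{ij}$. Let $\Phi_i(w)$ be the probability of the other constraints, given that the $i$th variable equals $w$. It is log-concave, so $h_i=-\Phi_i'/\Phi_i$ increases. With $\mathsf n$ the standard normal density,
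$$\sum_{j\ne i}t\rho_{ij}P_{ij}=h_i(a_i)P_i,\qquad\sum_{j\ne i}t\rho_{ij}P_j=\int_{-\infty}^{a_i}h_i\Phi_i\,\mathsf n\le h_i(a_i)P.$$
Hence
$$\partial_tP^2\ge\sum_{i\ne j}\rho_{ij}P_iP_j\ge-\sum_iP_i^2\ge-\sum_i\mathsf n(a_i)^2.$$
At $t=0$ we have $P\ge e^{-\Lambda}-\sum_i\mathbb P(g>a_i)^2$. Both $\mathsf n(a_i)^2$ and $\mathbb P(g>a_i)^2$ are at most
$$e^{-a_i\sqrt{s_i}+s_i/4}=e^{-u}\,\mathbb E(e^{Y_i-s_i/4}\mid\mathcal F).$$
Taking expectations finishes the proof. A variable with $s_i=0$ can either be dropped or makes the conditional bound trivial. ∎

**Lemma 3.** *For $z\in[-\sqrt3,\sqrt3]^d$,*
$$n\mathbb E\psi(Y_z)\le n\mathbb E\psi(\xi)-c\min\{1,\ \ell(z)+(\|z\|-\beta)^2\}+\varepsilon .$$

**Proof.** If $\|z\|^2\le b/2$, then $\mathbb Ee^{3Y_z/2}\le n^{-1.1}$. If $\|z\|^2\ge3b$, then $\mathbb Ee^{Y_z/2}\le n^{-1.1}$. Since $\psi(y)\le C\min(e^{y/2},e^{3y/2})$, these two cases are done.

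In the remaining case use the inversion formula
$$\mathbb E\psi(Y_z)=\frac1{2\pi}\int\zeta^{-2}\,\mathbb Ee^{-\zeta M_0}\,\mathbb Ee^{\zeta Y_z}\,dw,\qquad\zeta=1+iw.$$
Let $\mathcal R(\zeta)=\sum_m(\zeta^2z_m^2/2-\Xi(\zeta z_m))$. Then $\mathcal R(1)\asymp\ell(z)$, and $\mathcal R(\zeta)=\mathcal R(1)+O(|w|\ell(z))$ for $|w|\le c$. For all $w$,
$$|\mathbb Ee^{\zeta Y_z}|\le\exp\{-b/2-\mathcal R(1)-cb\min(w^2,1)\}.$$
So $n\mathbb E\psi(Y_z)\le Ce^{-\mathcal R(1)}$, which suffices when $\ell(z)$ exceeds a large constant. For bounded $\ell(z)$, comparison with the Gaussian integrand gives
$$n\mathbb E\psi(Y_z)=e^{-\mathcal R(1)}\big[J(\|z\|,0)+O(\ell(z)/\beta)\big]+O(\varepsilon).$$
The claim follows from the properties of $J$. ∎

## Appendix B: Proof of Proposition 1

### B.1 Replacing the rows one at a time

In this appendix the $z_i$ are centred. Since $\|\bar z\|\le\varepsilon$, the design is still regular. We have $\Delta=\mathbb E\max_iY_i$, where
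$$Y_i=\langle X,z_i\rangle-c_i,\qquad c_i=\tfrac12(\|z_i\|^2+b)+\alpha_i,\qquad\alpha_i=\langle z_i,\bar z\rangle+\tfrac12\|\bar z\|^2.$$
Put $T=b^{1/5}$, $\ell_i=\ell(z_i)$, $\nu_i=\|z_i\|-\beta$, and
$$N=\|\bar z\|^2+\frac1n\sum_i\nu_i^2,\qquad\omega_i=|\nu_i|/\beta+\nu_i^2+|\alpha_i|.$$
Then $n^{-1}\sum\alpha_i^2\le\varepsilon N$ and $n^{-1}\sum\omega_i^2\le CN/b$.

Let $\tilde Y_i=\|z_i\|g_i-c_i$, with density $f_i$, and put $\varrho(u)=e^{-u/2}+e^{-3u/2}$. By (A.1),
$$f_i\le C\varrho/n,\qquad|f_i-f|\le C\omega_i\varrho/n.\tag{B.1}$$

Define
$$\|v\|_k^2=\langle v,z_k\rangle^2+\sum_mv_m^2z_{km}^2,\qquad s_{kj}=\sum_mz_{km}^2z_{jm}^2,\qquad V_k=\frac1n\sum_j\|z_j\|_k^2 .$$
The mean of the $V_k$ is $V+S\le2V$, and $b^2/(2n)\le V_k\le\eta$ for some fixed $\eta=e^{-c\sqrt b}$.

Call $i\ne j$ *neighbours*, written $i\sim j$, if $|y_{ij}|>\eta^{1/4}$. Each row has at most $\eta^{1/2}n$ neighbours. Put $h=\exp(-b^{1/3})$. Call a row $j$ *bad* if
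$$\mathbb P\big(\max_{i\sim j}G_i>-4T\mid G_j=0\big)>h,$$
and *good* otherwise. Let $n_{\rm bad}$ be the number of bad rows.

Add a constant row $Y_0=-L$. Give the rows $1,\dots,n$ independent uniform labels, and replace $Y_k$ by $\tilde Y_k$ in decreasing order of labels. Let $D\ni k$ be the set of rows not yet replaced when $k$ is reached. Sampling without replacement gives
$$\mathbb E\Big[\big\|\textstyle\sum_{j\in D}z_j\big\|_i^2\ \Big|\ |D|,\ i\in D\Big]\le2nV_i .\tag{B.2}$$

Within one step, $Y_j$ denotes the current $j$th row. For $j\notin D$ its coefficient vector $z_j$ is read as $0$. Such a row has no neighbours and counts as good.

Call $j\in D\setminus\{k\}$ *far* if $|y_{kj}|>T$. Let $M^*$ be the maximum of all rows other than $k$. Let $M$ be the same maximum without the far rows, attained at the index $I$. For $0\le t\le1$ put
$$W=t\langle X,z_k\rangle-c_k-M,\qquad s=(1-t^2)\|z_k\|^2,\qquad\Lambda(t)=\mathbb E(W+\sqrt s\,g)_+ .$$
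The step lowers the expected maximum by
$$\Lambda'(0)+\int_0^1(1-t)\Lambda''(t)\,dt-B_k+\tilde B_k.\tag{B.3}$$
Here $B_k=\mathbb E(Y_k-M)_+-\mathbb E(Y_k-M^*)_+\ge0$, and $\tilde B_k$ is the same expression with $\tilde Y_k$.

Let $\tau_m=(3-X_m^2)/2$, so that $\mathbb E\tau_m=1$ and $\mathbb E\tau_m^2=6/5$. Integration by parts gives
$$\mathbb E[X_m\phi]=\mathbb E[\tau_m\partial_m\phi],\qquad\mathbb E[(X_m^2-1)\phi]=\tfrac13\mathbb E[\tau_m^2\partial_m^2\phi].\tag{B.4}$$
Put $\hat y_{ij}=\sum_m\tau_mz_{im}z_{jm}$. Let $\Omega$ be the event that $|\hat y_{ij}-y_{ij}|\le b\sqrt{s_{ij}}$ for all $i,j$. It depends only on $|X|$.

Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-cb^2}$. The same bound holds for integrals of $e^{t\langle X,z_k\rangle}1_{\Omega^c}$ over the hyperplanes $Y_j=Y_l$. Indeed, the exponential majorants in Hoeffding's argument are products over coordinates, and [13] bounds the resulting density by $e^{Cb}$. We therefore omit the contributions of $\Omega^c$.

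### B.2 Tilting

The Gaussian model of a partly replaced system has a maximum close to $M_0$. To see this, note that Lemma 2 bounds its c.d.f. below by $F-\varepsilon$ on $[-L,\infty)$. By (A.4), the c.d.f. exceeds that of $\max_iG_i$ there by at most $b^Cn^{-2}\sum(y_{ij})_-\le\varepsilon$. Now use (R4).

Condition on $|X|\in\Omega$. To *tilt by* $v=\sum a_rz_r$, with at most three terms and $0\le a_r\le1$, is to reweight by $\exp\sum a_r(Y_r+c_r)$. For this purpose a replaced row is regarded as a vector of its original norm, orthogonal to all others.

By (R1), the normalising constant is $e^{\|v\|^2/2}(1+O(\varepsilon))$. Under the tilt, Lemma 1 applies with the Gaussian model shifted by $\langle v,z_i\rangle$. This has three consequences.

**(a)** Call a row *remote* if it is neither one of the tilting rows nor a neighbour of one. Jointly with the tilting rows, the maximum of the remote rows is close to an independent copy of $M_0$. This holds because the shifts and cross-covariances are negligible, and only $\varepsilon n$ rows are missing.

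**(b)** Any $\varepsilon n$ rows with shifts $O(T)$ stay below $-2T$ with probability $1-\varepsilon$, by (A.3).

**(c)** Tilt by $tz_k+z_j$, where $j$ is good and not far. Outside an event of probability $h+\varepsilon$, if $Y_j\ge-L$ then all neighbours of $j$ that enter $M$ lie below $Y_j-1$. Indeed, in the Gaussian model they lie below $-4T+2T+|Y_j|$ with probability $1-h$.

Let $M'$ be the maximum of $Y_0$ and all but $\varepsilon n$ of the rows. Tilting by $z_j$ and using (a), we obtain
$$\mathbb E\big[\varrho(M')1\{Y_j\ge M'\}\,\big|\,|X|\big]\le C/n\quad\text{on }\Omega,\qquad j\ne0.\tag{B.5}$$
There are at most $nV_k/T^2$ far rows, so $\tilde B_k\le CV_k/(nT^2)$.

### B.3 The linear term

By (B.4), $\Lambda'(0)=-\mathbb E[f_k(M)\hat y_{kI}]$. We make two changes, using (B.1) and (B.5).

First replace $f_k$ by $f$. This costs $O(\omega_k\sqrt{V_k}/n)$. Then let the far rows and $Y_k$ enter the maximum. This costs
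$$Cn^{-2}\sum_{j:\,|y_{kj}|>T}|y_{kj}|\le CV_k/(nT).$$

For given $D$, the new expression depends on $k$ only through $z_k$, and linearly. Its average over $k\in D$ is therefore at most $Cn^{-2}\sum_{j\in D}\|v\|_j$ in modulus, where $v$ is the mean of the rows in $D$. By (B.2) this has expectation $O(n^{-3/2}\sqrt V)$. Since $V\ge b^2/(2n)$,
$$\mathbb E\sum_k\big(\Lambda'(0)+\tilde B_k\big)=O\big(V/T+\sqrt{NV/b}\,\big).\tag{B.6}$$

### B.4 The second derivative

**An exact formula.** Let $\mathsf n_s$ be the $N(0,s)$ density, and let $\delta_{jl}=\delta(Y_j-Y_l)1\{Y_j=M\}$, where $\delta$ is the Dirac function. The Hessian of $M$ is $\sum_{j<l}\delta_{jl}(z_j-z_l)^{\otimes2}$. Differentiating $\Lambda$ twice and applying (B.4), we get
$$\Lambda''(t)=\sum_j\mathbb E\big[\mathsf n_s''(W)Q_j1\{I=j\}\big]-\sum_{j<l}\mathbb E\big[\mathsf n_s'(W)Q_{jl}\delta_{jl}\big],\tag{B.7}$$
where
$$Q_j=\big(t(\hat y_{kk}-y_{kk})-\hat y_{kj}\big)^2-\tfrac23\sum_m\tau_m^2z_{km}^2(tz_{km}-z_{jm})^2,$$
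$$Q_{jl}=(\hat y_{kj}-\hat y_{kl})^2-\tfrac23\sum_m\tau_m^2z_{km}^2(z_{jm}-z_{lm})^2 .$$
These depend only on $|X|$. On $\Omega$ they are bounded by $Cb^2(\|z_j\|_k^2+\ell_k)$ and $Cb^2(\|z_j\|_k^2+\|z_l\|_k^2)$ respectively, and we truncate them at these bounds.

Since $\mathsf n_s(W)=e^{W+s/2}\mathsf n_s(W+s)$, we study the measures
$$\mu_j(q)=\mathbb E[e^{W+s/2}q\,1\{I=j\}],\qquad\mu_{jl}(q)=\mathbb E[e^{W+s/2}q\,\delta_{jl}].$$
For $j\in D$ put $\mathcal D_j=\sum_m\tau_mz_{jm}\partial_m$. By (B.4), for Lipschitz $\phi$,
$$\sum_l\mathbb E[\phi\,(\hat y_{jj}-\hat y_{jl})\delta_{jl}]=\mathbb E\big[(\langle X,z_j\rangle\phi-\mathcal D_j\phi)1\{I=j\}\big].\tag{B.8}$$
On $\Omega$, every factor $\hat y_{jj}-\hat y_{jl}$ is at least $1$, by (R3). It equals $b+O(\varepsilon)$ if $l\not\sim j$.

**The range $1-t\le\exp(-b^{1/4})$.** Tilt unconditionally by $tz_k+z_j$, and use $Y_j\ge-L$ and the density bound of [13]. For any function $w$ and $j\ne0$, this gives
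$$\mu_j\big((1+|Y_j|)|w(W)|\big)\le b^Ce^Tn^{-2}\|w\|_1 .$$
For $j=0$ the bound has $n^{-1}$ in place of $n^{-2}$. Apply (B.8) with $\phi=e^{W+s/2}\mathsf n_{2s}(W+s)$ to bound the second sum in (B.7). We obtain
$$|\Lambda''(t)|\le b^Ce^T(V_k+\ell_k)/(ns)+e^{-cb^2}s^{-3/2}.$$
Because of the weight $1-t$, this range contributes $O((V_k+\ell_k)/(nb))$ to (B.3).

**The remaining range.** Let $\Pi$ denote any factor $\exp O(b^{1/4})$. A *test function* is a function $q(W,|X|)$ with $|q|\le1$ and with $\partial q/\partial W$ and all $\mathcal D_iq$ bounded by $\Pi$. The integrands of (B.7) with respect to $\mu_j$ and $\mu_{jl}$ become test functions after division by $\Pi$ times the bounds on $Q_j$ and $Q_{jl}$.

Take the Gaussian model independent of $X$, and put $W=t(G_k+b)-b-G_j$ in the definitions
$$\mu_j^0(q)=\mathbb E[e^{W+s/2}qF(G_j)],\qquad\mu^0_{jl}(q)=\mathbb E[e^{W+s/2}qF(G_j)\delta(G_j-G_l)].$$
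Set $\mu_{jl}^0=0$ if $l\sim j$ or $l=0$.

Tilting by $tz_k+z_j$ turns the weight $e^{W+s/2}$ into $e^{-b+ty_{kj}-2Y_j}(1+O(\varepsilon))$. So (a)–(c) give, for good $j\ne0$,
$$\mu_j(q)=\mu_j^0(q)+O(\Pi h/n^2).\tag{B.9}$$
This remains true with an extra factor $Y_j$. For bad $j$ both measures have mass $O(\Pi/n^2)$. Also $\mu_0(1)\le\varepsilon/n$.

We claim that, for $j\in D$,
$$\sum_l\sup_q|\mu_{jl}(q)-\mu^0_{jl}(q)|\le\begin{cases}\Pi h/n^2,&j\text{ good},\\ \Pi/n^2,&j\text{ bad}.\end{cases}\tag{B.10}$$
For bad $j$, use (B.8) with $\phi=e^{W+s/2}$. For good $j$ we use (B.8) three times.

1. Let $l\ne0$, $l\not\sim j$ and $q\ge0$. Take $\phi=e^{W+s/2}q\,(1-(Y_j-Y_l)/h)_+$ and keep only the $l$th term on the left. On the right, tilt by $tz_k+z_j+z_l$, discard the constraints from neighbours, and use (a). This gives $\mu_{jl}(q)\le\mu_{jl}^0(q)+\Pi h/n^3$.

2. Let $\mathcal N$ consist of $0$ and the neighbours of $j$ that enter $M$. Take $\phi=e^{W+s/2}(1-Y_j+\max_{\mathcal N}Y_i)_+$. By (a) and (c), $\sum_{l\in\mathcal N}\mu_{jl}(1)\le\Pi h/n^2$.

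3. Take $\phi=e^{W+s/2}$. By (B.9) and Gaussian integration by parts, the following equalities hold up to $O(\Pi h/n^2)$:
$$b\sum_l\mu_{jl}(1)=\mu_j^0(G_j+2b-ty_{kj})=b\,\mathbb E[e^{W+s/2}F'(G_j)]=b\sum_l\mu^0_{jl}(1).$$
The last one uses $F'(u)=(n-1)f(u)F(u)/\mathbb P(\xi\le u)$ and the fact that all but $\varepsilon n$ rows are remote.

Apply the first bound to $(1\pm q)/2$. The third says that the total masses agree, and the second disposes of $\mathcal N$. This proves (B.10).

Put $a_j=e^{ty_{kj}}$. Three copies of $\xi$ with covariances $ty_{kj}$, $ty_{kl}$ and $O(\varepsilon)$ have joint density
$$(\kappa/n)^3a_ja_l\exp\big\{-u_1-u_2-u_3+O((T^2+\|u\|^2)/b)\big\},$$
and similarly for two copies. The derivatives of $\mathsf n_s$ in (B.7) act on this density as powers of $-\partial/\partial u_1$. By (A.2), the Gaussian values of the terms of (B.7) are therefore
$$n^{-2}a_j\,\mathbb EQ_j\quad\text{and}\quad2n^{-3}a_ja_l\,\mathbb EQ_{jl},$$
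up to factors $1+O(b^{-3/5})$.

Let $\mathcal B(v)=\langle v,z_k\rangle^2-\frac35\sum_mv_m^2z_{km}^2$. Then
$$\mathbb EQ_{jl}=\mathcal B(z_j-z_l),\qquad\mathbb EQ_j=\mathcal B(z_j)-\tfrac35t^2\ell_k+\tfrac65t\sum_mz_{km}^3z_{jm}.$$
We have $\sum_ja_j=n(1+O(\varepsilon))$, and restoring the pairs of neighbours costs $\varepsilon V_k/n$. So the main part of $n\Lambda''(t)$ is
$$-\frac1n\sum_ja_j\mathcal B(z_j)-\frac35t^2\ell_k+\frac65t\sum_mz_{km}^3\zeta_m+2\mathcal B(\zeta),\qquad\zeta=\frac1n\sum_ja_jz_j .$$
Here $\|\zeta-n^{-1}\sum_Dz_j\|_k\le e^TV_k$. By (B.2), the last two terms have expectation $O(\varepsilon(V_k+\ell_k))$.

Now integrate against $1-t$ and sum over $k$. Each $j\ne k$ lies in $D$ with probability $1/2$. Also $|\varphi(y_{kj})-\frac12|s_{kj}\le\varepsilon\|z_j\|_k^2$ when $|y_{kj}|\le T$, and $s_{kj}\le\varepsilon y_{kj}^2$ otherwise. We arrive at
$$\mathbb E\sum_k\int_0^1(1-t)\Lambda''dt=\frac{3S-U}{20}-\frac{1+O(b^{-3/5})}{2n^2}\sum_{|y_{kj}|\le T}y_{kj}^2\varphi(y_{kj})+O\Big(\frac{U+V}{b^{3/5}}+\frac{\varepsilon n_{\rm bad}}n\Big).\tag{B.11}$$

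### B.5 Bad rows and large inner products

We show that the terms $B_k$ pay for the bad rows and for the pairs with $y_{kj}>T$. Note that
$$B_k\ge\mathbb P\big(M\le0,\ Y_k\ge1,\ \text{some far row is at least }1\big).$$

**Bad rows.** Let $k$ be bad, and put $\pi(u)=\mathbb P(\max_{i\sim k}G_i>u\mid G_k=0)$. Rows with correlation below $-1/2$ contribute at most $n^{-1/2}$ for $u\ge-4T$, and we omit them. By (R3), the others have conditional standard deviation at least $cb^{1/4}$.

As in Nazarov's argument [17], the outward prisms over the facets of $\{\max G_i\le u\}$ are disjoint. Since $\mathsf n(a)\le(1+a_+)\mathbb P(g>a)$, and facets at distance more than $10\beta$ contribute at most $n^{-10}$, this gives
$$-\pi'(u)\le Cb^{1/4}\big(\pi(u)+n^{-10}\big).$$
Starting from $u=-4T$, we get $\pi(6)\ge\exp(-Cb^{0.45})$.

Tilt the full Gaussian model by $z_k$. By (b), with probability at least $w=\exp(-Cb^{0.45})$ we have $G_k\in[2,3]$ and some row with $|y_{ki}|>T$ exceeds $3$. The number of rows with $|y_{ki}|\le T$ that exceed $-1$ has bounded mean. So it is at most $C/w$ on half of this event.

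With probability at least $cw^2$, the labels put the high row in $D$ and all these other rows outside $D$. The replaced rows stay below $-1$ with probability at least $c$. By Lemma 1,
$$\mathbb EB_k\ge n^{-1}\exp(-Cb^{0.45})\qquad\text{for bad }k.\tag{B.12}$$

**Large inner products.** Let $n_k$ be the number of good far rows with $y_{kj}>T$. At least $n_k/(2b)$ of them form a set $A$ on which $y_{kj}\in[y,y+1]$, where $T\le y\le b-c\sqrt b$. Put $a=1-y/b$, so that $ay\ge0.9T$. For $j\in A$ consider the disjoint events
$$E_j=\big\{Y_k\in[1,2],\ \ Y_j-ay+T/2\in[0,1],\ \ Y_i<Y_j\ (i\in A\setminus\{j\}),\ \ M\le0\big\}.$$

Tilt by $az_k+z_j$. The first two conditions define a unit square within distance $T$ of the mean. The eigenvalues of the covariance lie between $c\sqrt b$ and $3b$, so the square has probability at least $c/b$.

On this square, outside probability $h+\varepsilon$, every non-remote row $i$ of $A\setminus\{j\}$ or of $M$ satisfies $Y_i\le ay_{ki}-T$. For neighbours of $j$ this holds because $j$ is good, and for the other such rows it follows from (A.3). The remote rows are handled by (a). So $E_j$ has tilted probability at least $c/b$.

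The likelihood ratio on $E_j$ is at least
$$c\exp\{-b/2-(a-a^2/2)b+T/2\}\ge ce^{-b+T/2}.$$
Summing over $j\in A$, we get
$$B_k\ge2b^4n_k/n^2.\tag{B.13}$$

### B.6 Conclusion

When all rows have been replaced, the c.d.f. of their maximum is a product. Expand it about $F$ on $[-L,\infty)$, using (B.1) and the properties of $J$. This gives
$$\mathbb E\max\{-L,\tilde Y_1,\dots,\tilde Y_n\}=\frac1n\sum_i\big[J(\|z_i\|,\alpha_i)-J(\beta,0)\big]+O\Big(\frac Nb+\frac1n\Big)=-\Big(\frac12+o(1)\Big)N+O\Big(\frac1n\Big).$$

Add to this the steps (B.3), using (B.6), (B.11) and the average of (B.12) and (B.13). The remaining terms are absorbed as follows.

- The term $-N/2$ absorbs $\sqrt{NV/b}$, at a cost $O(V/b)$.
- Pairs with $y_{kj}<-T$ contribute at most $V/T$ to $H$.
- Pairs with $y_{kj}>T$ and $j$ good are covered by (B.13).
- Pairs with $y_{kj}>T$ and $j$ bad contribute at most $\varepsilon n_{\rm bad}/n$ to $H$. This and the last term of (B.11) are covered by (B.12).

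Adding $Y_0$ can only increase $\Delta$, so (3) follows.

Under the additional assumptions there are no far rows and no bad rows, and $N=O(b/n)=O(V/b)$. All the estimates are then two-sided. So (3) holds with equality for $\Delta_L=\mathbb E\max(-L,\max_iY_i)$, both at $L=2\ln b$ and at $2L$.

The c.d.f. of $\max_iY_i$ is log-concave, at least $c$ at $0$, and negligible at $-L$. Hence $0\le\Delta_L-\Delta\le2(\Delta_L-\Delta_{2L})$, which lies within the remainder of (3). ∎

## Appendix C: Proof of Proposition 2

An optimal design lies in the cube, and $\Delta\ge-\varepsilon$ by Theorem 1. Here the rows are not centred. Write $Y_i=Y_{z_i}$ and $M=\max_iY_i$.

**Step 1: most rows satisfy (R1).** Let $p_0$ be the density of $X_1$. Let $p_1$ be the convolution of $p_01_{[-1,1]}$ with $N(0,b^{-1/2})$. Then $p_1\le p_0$ on $[-\sqrt3,\sqrt3]$, and $p_1$ has negligible mass outside this interval. So, for a negligible $\pi$,
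$$p_1+(1-\pi)(p_0-p_1)_+$$
is a symmetric probability density, and it is at least $(1-\pi)p_0$.

Draw independent coordinates from this density and divide them by $1-\pi$. The resulting vector $X'$ can be coupled with $X$ so that $\mathbb E(X'\mid X)=X$. Hence $\Delta\le\mathbb E\max_iY_i'$, where $Y_i'$ is defined using $X'$.

The cumulant function of $X_1'$ is $\Xi(\lambda)+O(\varepsilon|\lambda|^2)$ for bounded $\lambda$ near the real axis, and its law has a uniform component of mass $1-\pi$. So Lemma 3 holds for $X'$, with the same proof.

Each coordinate of $X'$ has, with probability $1/\sqrt3$, a Gaussian summand of variance at least $b^{-1/2}$. This probability stays bounded below under bounded tilts. Condition on everything except these summands. If $b/2\le\|z_i\|^2\le3b$, then $\mathbb Ee^{Y_i'-s_i/4}\le Ce^{-b/2-c\sqrt b}$. Apply Lemma 2 and Jensen's inequality to these rows, and the first lines of the proof of Lemma 3 to the others.

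With $\lambda(u)=\sum_i\mathbb P(Y_i'>u)$, we get, for $u\ge-L$,
$$\mathbb P(\max_iY_i'\le u)+\varepsilon e^{-u/2}\ge e^{-\lambda(u)}\ge F(u)\big(1-\lambda(u)-\ln F(u)\big).$$
Integration gives $-\varepsilon\le\Delta\le\sum_i(\mathbb E\psi(Y_i')-\mathbb E\psi(\xi))+\varepsilon$. By Lemma 3, (R1) holds on a set $\mathcal G$ of at least $(1-\varepsilon)n$ rows.

**Step 2: (R2) and (R4) on $\mathcal G$.** By Lemma 1 and (A.3), $\max(M,-L)$ is close to $\max(\max_{\mathcal G}G_i,-L)$. By Lemma 2, the c.d.f. of $\max_{\mathcal G}G_i$ is at least $F-\varepsilon$. Since $\Delta\ge-\varepsilon$, both $M$ and $\max_{\mathcal G}G_i$ must be close to $M_0$.

For a unit vector $a$, put $\gamma_a=(\langle G,a\rangle+g)/\sqrt2$. Apply Lemma 2 to $(G_i)_{i\in\mathcal G}$ with $u=0$, conditioning on $\gamma_a$. This gives $\mathbb Ee^{-\Lambda}\le e^{-\mathbb E\Lambda}+\varepsilon$. Since $\mathbb E\Lambda\asymp1$, strict convexity yields $\mathbb E|\Lambda-\mathbb E\Lambda|\le\varepsilon$.

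As $\Lambda\le n$, truncation at $\gamma_a^2=Cb$ gives $\mathbb E[\Lambda(\gamma_a^2-1)]\le\varepsilon$. On the other hand,
$$\mathbb E[\Lambda(\gamma_a^2-1)]=\frac{\kappa b}{2n}\sum_{i\in\mathcal G}\frac{\langle z_i,a\rangle^2}{\|z_i\|^2}.$$
So (R2) holds for the sum over $\mathcal G$.

**Step 3: every row satisfies (R1).** Let $M_{-k}$ be the maximum without row $k$. Replacing $z_k$ by a random point $z\in\{\pm\beta/\sqrt d\}^d$ cannot improve the design.

By (2), $\|X\|^2=d(1+O(\varepsilon))$ with probability $1-\varepsilon$. For such $X$, tilting the signs of $z$ and applying Lemma 1 gives $\mathbb E_z(Y_z-u)_+=\mathbb E(\xi-u)_++O(\varepsilon/n)$ for $u\ge-L$. Take $u=\max(M,-L)$ and use Step 2. Then
$$\mathbb E(Y_k-M_{-k})_+\ge\mathbb E\psi(\xi)-\varepsilon/n.\tag{C.1}$$
For $j\in\mathcal G\setminus\{k\}$, the left side is at most $4\mathbb Ee^{(Y_k-Y_j)/4}\le4\exp\{(3\|z_j\|^2-\|z_k\|^2)/16\}$. Hence $\|z_k\|^2\le20b$.

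Let $\eta=e^{-c\sqrt b}$ bound the errors in (R1) and (R2) on $\mathcal G$. Put $A=\{m:|z_{km}|>\eta^{1/10}\}$, so that $|A|\le20b\eta^{-1/5}$. By (R2), the three sums
$$\sum_{m\in A}|z_{jm}|,\qquad\sum_{m\notin A}\Xi'(z_{km})z_{jm},\qquad\sum_{m\notin A}\Xi''(z_{km})z_{km}z_{jm}$$
are negligible for all $j$ in a set $\mathcal J\subset\mathcal G\setminus\{k\}$ of $(1-\varepsilon)n$ rows. Let $M_{\mathcal J}$ be the maximum of these rows.

Reweight $X$ by $e^{Y_k}$ and apply Lemma 1 to the coordinates outside $A$. Then $(Y_k,M_{\mathcal J})$ is close to $(Y_k,M_0)$ with $M_0$ independent. The reweighted c.d.f. of $M_{\mathcal J}$ is log-concave, so the expectation of $e^{-M_{\mathcal J}}1\{M_{\mathcal J}<-L\}$ is negligible. Undoing the reweighting, we get
$$\mathbb E(Y_k-M_{-k})_+\le\mathbb E(Y_k-M_{\mathcal J})_+\le\mathbb E\psi(Y_k)+\varepsilon/n.\tag{C.2}$$
Together with (C.1) and Lemma 3, this proves (R1) for row $k$. Conditions (R2) and (R4) now extend from $\mathcal G$ to all rows.

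**Step 4: separation.** Let $i\ne k$, and suppose that $r=\|z_i-z_k\|^2\le\sqrt b$. Shrink $\mathcal J$ by $\varepsilon n$ rows so that $\langle z_i,z_j\rangle$ is also negligible on it. By (C.1), (C.2) and Lemma 3,
$$\mathbb P(M_{\mathcal J}\le0,\ Y_k\in[2,3],\ Y_i\ge1)\le\mathbb E(Y_k-M_{\mathcal J})_+-\mathbb E(Y_k-M_{-k})_+\le\varepsilon/n .$$
Reweight by $e^{Y_k}$ again. In the Gaussian approximation, $Y_i-Y_k$ is $N(-r/2,r)$, its correlation with $Y_k$ tends to zero, and $M_{\mathcal J}$ is independent of both. So the left side is at least $(ce^{-Cr}-\varepsilon)/n$. Hence $r\ge c\sqrt b$, which is (R3). ∎
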